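\documentclass[prl,reprint,nobalancelastpage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Repelling paths in random media and the largest eigenvalues of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free energy of $N$ non-crossing continuum directed polymers in a $(1+1)$-dimensional white-noise potential fluctuates, at large time $t$, like the sum of the $N$ largest eigenvalues of the Gaussian Unitary Ensemble (GUE). The known proofs use the integrable structure of the non-crossing constraint. We replace this constraint by an arbitrary bounded pair potential $V\ge0$ with $\int V>0$ and $V(x)=o(1/|x|)$. For every fixed $N$ we prove that the limit is unchanged, however weak $V$ is. The free energy increments obtained by adding one line at a time converge jointly to the top GUE eigenvalues. As a function of the endpoints, the free energy converges to the extended directed landscape. The coupling may even vanish as $t^{-\alpha}$ with $\alpha<2/3$. Both exponents are optimal: for $N\ge2$ the GUE sum is not the limit if the coupling is $o(t^{-2/3})$, or if the coupling is fixed and $V(x)\ge\kappa/(1+|x|)$ with $\kappa>0$. The proof is a rigorous renormalization of the contacts between the lines.
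\end{abstract}

\maketitle

\paragraph{Introduction. ---}
Random matrices govern the large-scale fluctuations of several disordered systems in $1+1$ dimensions. The basic example is the continuum directed polymer (DP), whose free energy solves the Kardar-Parisi-Zhang (KPZ) equation \cite{KPZ}. With fixed endpoints, this free energy has fluctuations of order $t^{1/3}$ \cite{onepoint}. They follow the Tracy-Widom law of the top edge eigenvalue $\gamma_1$ of the GUE \cite{TW}.

De Luca and Le Doussal \cite{DLD} conjectured that the next eigenvalues $\gamma_2>\gamma_3>\dots$ appear when several polymers share the medium and may not cross. For $N$ such lines the fluctuation should be $\gamma_1+\dots+\gamma_N$, jointly in $N$, and they tested this on the right tail. Their conjecture is now a theorem. The non-crossing partition functions \cite{OW} form the KPZ line ensemble \cite{CH,Nica}, and this ensemble converges to the Airy line ensemble \cite{LEconv}. This route uses determinants and a Gibbs property which are special to the exact non-crossing constraint. Recent studies on the cylinder and at finite density keep the same constraint \cite{DLDcyl,MSK}.

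Vortex lines and domain walls, however, repel each other through a potential $V$ of finite strength and nonzero range. No determinant formula or Bethe ansatz is known for such a model. Two repelling lines in a common medium were studied by Parisi and M\'ezard as a probe of the glassy phase \cite{ParisiMezard}. Numerical and renormalization group work \cite{ParisiMezard,TangMukherji,Lassig} predicted that a weak repulsion is relevant, with crossover exponent $2/3$, and drives the lines to a ``fermionic'' fixed point where they avoid each other. Scaling arguments also give a disorder-induced repulsion of order $1/|x|$ between non-crossing lines \cite{steric}, so that a $1/|x|$ tail of $V$ should be marginal. We know of no proof of these predictions, and of no limit law for softly repelling lines.

In this work we prove that the correspondence with the GUE does not depend on the interaction. Let $V\ge0$ be bounded, with $\int V>0$ and $V(x)=o(1/|x|)$. For fixed $N$, we show that the logarithm of the partition function of $N$ lines pinned at the origin is, in law,
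\begin{equation}\label{main}
-\frac{Nt}{12}+t^{1/3}\,(\gamma_1+\dots+\gamma_N)+o(t^{1/3}).
\end{equation}
Neither constant in \eqref{main} depends on $V$. We also obtain the joint limit in $N$ and in the endpoints, and we establish the two predicted exponents.

We take as known the convergence of a single polymer to the directed landscape \cite{Wu,DOV} and the theory of disjoint paths in that landscape \cite{DZ}. Statements about rescaled paths, including the quenched large deviation principle of \cite{QLDP}, cannot by themselves give \eqref{main}, for two reasons. First, the range of $V$ vanishes under rescaling, so two lines could follow the same limiting path without feeling each other. Second, the lines can afford of order $t^{1/3}$ microscopic contacts. Suppose these were arranged in $(t/\ell)^{1/3}$ clusters at every scale $\ell$. Separating the lines costs about $\ell^{1/3}$ per cluster, hence $t^{1/3}$ in total at whichever scale it is done. The limit could then vary continuously with $V$. Our main estimate excludes both possibilities.

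\paragraph{The GUE edge and disjoint paths. ---}
The directed landscape $\LL(s,x;u,y)$, $s<u$, is a random continuous function which gives the optimal weight of a path from position $x$ at time $s$ to position $y$ at time $u$ \cite{DOV}. The length $\|\Gamma\|$ of a continuous path is the infimum, over partitions of its time interval, of the sum of $\LL$ along the path. A geodesic is a path whose length equals $\LL$ between its endpoints. For weakly increasing $\xv,\yv\in\R^N$, the extended landscape is
\begin{equation}
\LL_N(s,\xv;u,\yv)=\sup\sum_{i=1}^N\|\Gamma_i\| .
\end{equation}
Here $\Gamma_i$ goes from $x_i$ to $y_i$, and the paths are disjoint on $(s,u)$. Dauvergne and Zhang \cite[Cor.~1.9]{DZ} proved that
\begin{equation}\label{airy}
\LL_N(0,\mathbf 0;1,y\mathbf 1)=\sum_{i=1}^N\bigl(\mathcal A_i(y)-y^2\bigr)
\end{equation}
for all $N$ and $y$, where $\mathcal A$ is an Airy line ensemble and $\mathbf 1=(1,\dots,1)$. The points $\gamma_i=\mathcal A_i(0)$ have the law of the scaled edge eigenvalues of the GUE.

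\paragraph{Repelling directed polymers. ---}
We use the units of \cite{DLD} and remove the linear term of \eqref{main} from the start. Thus $Z(s,x;u,y)$ denotes $e^{(u-s)/12}$ times the fundamental solution of $\partial_uf=\partial_y^2f+\sqrt2\,\xi f$, where $\xi$ is space-time white noise. The polymer measure $Q_{s,x;u,y}$ is the law of a continuous path whose finite-dimensional densities are products of the kernels $Z$, divided by $Z(s,x;u,y)$. The symbols $\PP$ and $\EE$ refer to the disorder. Put
\begin{equation}
h^t(s,x;u,y)=t^{-1/3}\ln Z(ts,2t^{2/3}x;tu,2t^{2/3}y).
\end{equation}

Given weakly increasing $\xv,\yv\in\R^N$, let $\QQ$ be the law of $N$ independent polymers $\pi_1,\dots,\pi_N$ in the same disorder, with $\pi_i(0)=2t^{2/3}x_i$ and $\pi_i(t)=2t^{2/3}y_i$. Their interaction energy during a time interval $I$ is
\begin{equation}
\VV_I=\sum_{i<i'}\int_I V\bigl(\pi_i(s)-\pi_{i'}(s)\bigr)\,ds ,
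\end{equation}
where $V$ is an even Borel function. We write $\VV=\VV_{[0,t]}$. The partition function at coupling $g$ is
\begin{equation}
\ZZ_N=\QQ\bigl[e^{-g\VV}\bigr]\prod_{i=1}^N Z(0,2t^{2/3}x_i;t,2t^{2/3}y_i),
\end{equation}
and we set $\zeta_N^t(\xv,\yv)=t^{-1/3}\ln\ZZ_N$.

\begin{theorem}\label{thm1}
Let $V\ge0$ be bounded, with $0<\int V\le\infty$ and $|x|V(x)\to0$ as $|x|\to\infty$. Let $g=g(t)\in[t^{-\alpha},1]$ for some fixed $0\le\alpha<2/3$. Then, as $t\to\infty$,
\begin{equation}
\zeta_N^t(\xv,\yv)\longrightarrow\LL_N(0,\xv;1,\yv)
\end{equation}
in law, uniformly on compact sets of endpoints. The convergence holds jointly for any finite set of values of $N$, and jointly with $h^t\to\LL$.
\end{theorem}

By \eqref{airy}, the differences $\zeta_N^t-\zeta_{N-1}^t$ with endpoints $(\mathbf 0,y\mathbf 1)$ converge to the parabolic Airy line ensemble. At $y=0$ this reads
\begin{equation}
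(\zeta_1^t,\zeta_2^t-\zeta_1^t,\dots,\zeta_N^t-\zeta_{N-1}^t)\to(\gamma_1,\dots,\gamma_N).
\end{equation}
This is the joint form of the conjecture of \cite{DLD}, now for every potential allowed by Theorem~\ref{thm1}. The theorem also holds for unbounded $V$, including hard cores, if the interaction acts only during $[2,t-2]$. Some such convention is needed because the endpoints may coincide.

The exponent $2/3$ and the decay $1/|x|$ cannot be improved.

\begin{theorem}\label{thm2}
Let $N\ge2$ and $\xv=\yv=\mathbf0$, and let $V\ge0$ be bounded.

(a) If $g\,t^{2/3}\to0$, then $\zeta_N^t\to N\gamma_1$ in law.

(b) If $g=1$ and $V(x)\ge\kappa/(1+|x|)$ with $\kappa>0$, then every subsequential limit in law of $\zeta^t_N$ in $[-\infty,\infty)$ can be coupled to be strictly smaller than $\gamma_1+\dots+\gamma_N$ almost surely. In particular its law is different.
\end{theorem}

\paragraph{The tree of contacts. ---}
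Fix $N\ge2$ and a power of two $b\ge4N^2$, and put $B=b^3$. The \emph{blocks} of level $j$ are the $B^j$ equal subintervals of $[0,t]$. Each block $I$ has $B$ children. We write $\ell_I$ for its length and call $w_I=\ell_I^{1/3}$ its \emph{weight}. A child has weight $w_I/b$. For $I=[s,u]$ we measure everything in the units of $I$:
\begin{gather}
h_I(x,y)=w_I^{-1}\ln Z(s,2w_I^2x;u,2w_I^2y),\nonumber\\
x_i^I=\frac{\pi_i(s)}{2w_I^2},\quad y_i^I=\frac{\pi_i(u)}{2w_I^2},\quad v_i^I=y_i^I-x_i^I .
\end{gather}
We put $|v^I|=\sum_i|v_i^I|$. For two lines with endpoints $(x,y)$ and $(x',y')$ in these units, define
\begin{equation}\label{Delta}
\Delta=h_I(x,y)+h_I(x',y')-h_I(x,y')-h_I(x',y).
\end{equation}
For ordered endpoints, $e^{-w_I\Delta}$ is the crossing probability studied in \cite{DLDcross}. Given $\eta>0$, the two lines are \emph{in contact} in $I$ if $\Delta\le\eta$. This notion does not involve $V$.

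A \emph{tree} is a set $\TT$ of blocks which contains $[0,t]$ and the parent of each of its other members. We write $\TT^+$ for $\TT$ together with all children of its members. For finite $\TT$ put
\begin{equation}
S(\TT)=\sum_{I\in\TT}w_I,\quad \Sigma(\TT)=\sum_{I\in\TT^+}w_I(1+|v^I|).
\end{equation}
The \emph{contact tree} $\CC$ is built from $[0,t]$ downwards: a child of a member is a member exactly when some pair of lines is in contact in it. Let $\CC_j$ be the part of $\CC$ of level at most $j$, and let $S_j=S(\CC_j)$ and $\Sigma_j=\Sigma(\CC_j)$.

\begin{proposition}\label{prop}
Let $V\ge0$ be bounded with $\int V>0$. Fix $0\le\alpha<2/3$ and $R,\eps>0$. There are constants $\eta,K>0$ and disorder events $E_t$ with $\PP(E_t)\ge1-\eps$ such that the following holds. For every $j$ and every $t\ge t_0(j)$, on $E_t$,
\begin{equation}\label{sparse}
\QQ\bigl[e^{-g\VV};\ \Sigma_j>K\Lambda t^{1/3}\bigr]\le Ke^{-\Lambda t^{1/3}}
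\end{equation}
for all $\Lambda\ge1$, all $g\in[t^{-\alpha},1]$ and all $\xv,\yv\in[-R,R]^N$.
\end{proposition}

What matters is that $K$ does not depend on $j$. If $n_m$ is the number of members of $\CC$ of level $m$, the relevant configurations satisfy $\sum_{m\le j}n_mb^{-m}\le K\Lambda$. For large $j$, the quantity $m\,n_mb^{-m}$ is therefore small at some level $m$. Up to a constant, it bounds the rescaled cost of separating the lines in all contact blocks of that level. This yields the upper bound in Theorem~\ref{thm1}. The lower bound follows by guiding the polymers along disjoint paths of the landscape.

Proposition~\ref{prop} comes from a renormalization inequality. Two geodesics which meet twice in their interior coincide in between. So a block with many contact children either contains a long stretch of uninterrupted contact, or the lines are not optimal in it. Summing this alternative over the tree gives, for fixed $k$ and outside a negligible set of configurations,
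\begin{equation}\label{RG}
S_j\le C\Lambda t^{1/3}+b^{6-2k}S_{j+k}.
\end{equation}
Any excess of contacts is thus amplified by almost $b^2=B^{2/3}$ per level on the way to the microscopic scale, where $V$ penalizes it. This is the origin of the exponent $2/3$. Complete proofs are given in the Supplementary Material.

\paragraph{Conclusion. ---}
For a fixed number of continuum polymers, any nonzero bounded repulsion which decays faster than $1/|x|$ produces the GUE edge spectrum. The interacting model need not be solvable, because the eigenvalues come from disjoint paths in the landscape of a single line. Three questions are left open. We have not identified the limit for a $1/|x|$ tail. We have not described the crossover at couplings $g=t^{-2/3+o(1)}$, beyond Theorem~\ref{thm2}(a). Finally, our constants depend on $N$, so a finite density of lines is not covered.

\onecolumngrid
\newpage
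\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary Material}
\end{center}

We first list the results taken from the literature. We then prove Proposition~\ref{prop}, the two halves of Theorem~\ref{thm1}, and Theorem~\ref{thm2}. Throughout $N\ge2$, since the case $N=1$ of Theorem~\ref{thm1} is (P4) below. Constants $c,C$ do not depend on $t$ and may change from line to line.

\section{Known results and first consequences}

We use the following facts about a single polymer.
\begin{itemize}
\item[(P1)] \cite{AKQ,AJRS} Almost surely $Z$ is positive and continuous and satisfies the Chapman-Kolmogorov equation. The measures $Q$ exist for all endpoints at once, are Markov, and increase stochastically with the endpoints. At fixed times, $Z(x,y)Z(x',y')\ge Z(x,y')Z(x',y)$ if $x\le x'$ and $y\le y'$. The restrictions of $Z$ to non-overlapping time intervals are independent. The model is invariant in law under translations, reflections and shears. In particular $h^\ell(0,x;1,y)+(y-x)^2$ is stationary in $(x,y)\in\R^2$ and symmetric in law under $x\leftrightarrow y$. Also, the averaged law of a polymer minus its chord does not depend on the endpoints.
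\item[(P2)] \cite{tails}, see \cite[Prop.~2.2]{DasZhu}. The variable $\sup_{0\le y\le1}|h^\ell(0,0;1,y)|$ has an exponential tail, uniformly in $\ell\ge1$.
\item[(P3)] \cite[Prop.~3.3]{DasZhu} For every $q$, one has $\EE\,Q_{0,0;\ell,0}(\sup|\pi|>r\ell^{2/3})\le C_qr^{-q}$ for all $r,\ell\ge1$.
\item[(P4)] \cite{Wu} As $t\to\infty$, $h^t\to\LL$ in law, uniformly on compact subsets of $\{s<u\}$.
\end{itemize}
The landscape has the following properties almost surely.
\begin{itemize}
\item[(L1)] \cite{DOV} $\LL$ satisfies the reverse triangle inequality, and geodesics exist between all endpoints.
\item[(L2)] \cite[Thm.~1]{Bhatia}, \cite[Lemma~3.3]{D27}. If $\Gamma$ is a geodesic on $[s,u]$ and $s<s'<u'<u$, then $\Gamma|_{[s',u']}$ is the only geodesic between its endpoints.
\item[(L3)] \cite[Sec.~3]{DSV}, see also \cite{BGH}. A sequence of geodesics on $[s,u]$ with bounded endpoints has a subsequence which converges uniformly to a geodesic. Suppose that $\Gamma_n\to\Gamma$ uniformly and that each of these paths is the only geodesic between its endpoints. Then on any compact subset of $(s,u)$ we have $\Gamma_n=\Gamma$ for large $n$.
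\item[(L4)] \cite[Thms.~1.4 and 1.6]{DZ} $\LL_N$ is finite and continuous, and $\LL_N(s,\xv;u,\yv)\ge\LL_N(s,\xv;r,\zv)+\LL_N(r,\zv;u,\yv)$ for $s<r<u$ and weakly increasing $\zv$.
\end{itemize}

Write $f(x,y)=h^\ell(0,x;1,y)$. For $x,y\in[0,1]$, the inequality in (P1) gives
\[
f(x,0)+f(0,y)-f(0,0)\le f(x,y)\le f(0,y)+f(x,1)-f(0,1).
\]
Hence, by (P2) and stationarity, for every unit square $\Box\subset\R^2$ and every $\ell\ge1$,
\begin{equation}\label{tail}
\PP\Bigl(\sup_{(x,y)\in\Box}|h^\ell(0,x;1,y)+(y-x)^2|>r\Bigr)\le Ce^{-cr}.
\end{equation}
Next, a polymer with rescaled endpoints in $\Box$ lies stochastically between those attached to the lowest and the highest corner of $\Box$. Apply (P3) and Markov's inequality to these two. Outside an event of probability $C_qr^{-q}$, every polymer with rescaled endpoints in $\Box$ then stays within $2r\ell^{2/3}$ of its chord with $Q$-probability at least $1/2$.

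Let $G_t(m_0)$ be the event that the following two statements hold for all $m\ge m_0$ with $2^{-m}t\ge1$, all dyadic intervals $[s,u]\subset[0,1]$ of length $2^{-m}$, and all $|x|,|y|\le2^m$. First,
\begin{equation}\label{unif}
\bigl|h^t(s,x;u,y)+2^m(y-x)^2\bigr|\le A\,m\,2^{-m/3}.
\end{equation}
Second, with $Q$-probability at least $1/2$, the rescaled polymer $\pi(t\,\cdot)/(2t^{2/3})$ from $(s,x)$ to $(u,y)$ stays within $2^{-5m/8}$ of its chord. We then say that it \emph{stays in its tube}.

For each $m$, these conditions involve at most $C2^{5m}$ unit squares in the units of the intervals. Use $r=Am$ in \eqref{tail} and $r=2^{m/24}$ in the tube estimate. For a large absolute constant $A$, a union bound gives
\begin{equation}\label{Gprob}
\PP(G_t(m_0))\ge1-C2^{-m_0}.
\end{equation}
By (P4) the bounds \eqref{tail} pass to $\LL$. By the Borel-Cantelli lemma, $\LL$ almost surely satisfies \eqref{unif} for all large $m$.

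We need two remarks on the quantity \eqref{Delta}. First, for the pure parabola $-(y-x)^2/\tau$ it equals
\begin{equation}\label{parab}
2(x-x')(y-y')/\tau .
\end{equation}
Second, when it is formed with $\LL$ on a time interval, it detects coalescence (compare \cite{BGH}):
\begin{equation}\label{meet}
\Delta\le0\iff\text{some geodesic from $x$ to $y$ meets some geodesic from $x'$ to $y'$.}
\end{equation}
A meeting at an endpoint counts. Indeed, if the geodesics meet, exchanging their continuations gives $\Delta\le0$. Conversely, let $\Delta\le0$. If $(x-x')(y-y')\le0$, any two paths with these endpoints meet. Otherwise the geodesics from $x$ to $y'$ and from $x'$ to $y$ cross. Exchanging their continuations gives paths from $x$ to $y$ and from $x'$ to $y'$ which meet, and $\Delta\le0$ forces both to be geodesics.

\section{Estimates valid on every tree}

In this section all trees are finite and their members have length at least $B$. A \emph{configuration} is any $N$-tuple of continuous paths on $[0,t]$ with rescaled endpoints in $[-R,R]$. The \emph{label} of a block $I$ in a configuration is
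\[
\zv^I=(\lfloor x_i^I\rfloor,\lfloor y_i^I\rfloor)_{i\le N}\in\mathbb Z^{2N}.
\]
Sums over $I'$ run over the children of $I$.

The lines may seek out atypical regions of the disorder. The first lemma limits what they can find. It is a union bound of the kind used for greedy lattice animals.

\begin{lemma}\label{animal}
There is $C_0=C_0(N,R,\eps)$ with the following property. For each block $I$ and each $\zv\in\mathbb Z^{2N}$, let $U_I(\zv)\ge0$ be determined by $Z$ on the time interval $I$, with $\EE e^{U_I(\zv)}\le2$. Then with probability at least $1-\eps/2$, for all configurations and all trees,
\begin{equation}\label{animaleq}
\sum_{I\in\TT^+}w_IU_I(\zv^I)\le C_0\sum_{I\in\TT^+}w_I(1+|v^I|)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a level $j$ at which $\TT^+$ is not empty. We encode the blocks of $\TT^+$ of that level, together with their labels. The code starts with the label of $[0,t]$, which has at most $(2R+2)^{2N}$ possible values. It continues with one record for each $I\in\TT$ of level less than $j$, in breadth-first order. The record of $I$ lists:
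\begin{itemize}
\item which children of $I$ belong to $\TT$;
\item the digits $\lfloor b^2x_i^I\rfloor-b^2\lfloor x_i^I\rfloor\in\{0,\dots,b^2-1\}$;
\item the integers $u_i^{I'}=\lfloor y_i^{I'}\rfloor-\lfloor x_i^{I'}\rfloor$, for all $i$ and all children $I'$.
\end{itemize}
The label and the record of $I$ determine the labels of its children. So the code determines $j$, the blocks of $\TT^+$ of level $j$, and their labels.

Give a record the cost $K_1+\sum_{i,I'}|u_i^{I'}|^{1/2}$. Choose $K_1=K_1(N)$ so that the sum of $2^Be^{-\text{cost}}$ over all possible records is at most $1/2$. Give a code the cost $K_0$ plus the costs of its records.

A fixed code with $m$ records specifies at most $1+Bm$ variables $U_I(\zv^I)$ of level $j$, and these are independent. Their sum exceeds the cost of the code with probability at most $2^{1+Bm}e^{-\text{cost}}$. Summing over all codes gives at most $4(2R+2)^{2N}e^{-K_0}$, which is below $\eps/2$ for large $K_0$. Since $|u_i^{I'}|\le1+|v^{I'}|$, outside this event we have, for all configurations, trees and levels,
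\[
\sum_{I\in\TT^+,\ \text{level}=j}U_I(\zv^I)\le C\sum_{I\in\TT^+,\ \text{level}\le j}(1+|v^I|)^{1/2}.
\]
Multiply by $t^{1/3}b^{-j}$ and sum over $j$. The geometric series on the right gives \eqref{animaleq}.
\end{proof}

The \emph{deficit} of line $i$ in a block measures how far its intermediate positions are from optimal. We define
\begin{equation}
d_i^I=h_I(x_i^I,y_i^I)-\frac1b\sum_{I'}h_{I'}(x_i^{I'},y_i^{I'}),\qquad
\delta_I=\sum_i(d_i^I)_+,\qquad D(\TT)=\sum_{I\in\TT}w_I\delta_I .
\end{equation}
The next lemma shows that large slopes require large deficits.

\begin{lemma}\label{slope}
There is $C_1=C_1(N,R,\eps)$ such that, with probability at least $1-\eps/2$, all configurations and all trees satisfy $\Sigma\le C_1(S+D)$.
\end{lemma}

\begin{proof}
A label $\zv$ specifies $N$ unit squares. Let $Y_I(\zv)$ be the sum over these squares of $\sup|h_I(x,y)+(y-x)^2|$, and write $Y_I=Y_I(\zv^I)$. By \eqref{tail}, Lemma~\ref{animal} applies to $U=cY$ for a small $c=c(N)$; we put $U=0$ on blocks of length less than $1$, which are not used. Since $\sum_{\TT^+}w_I\le(1+b^2)S$, the Cauchy-Schwarz inequality gives
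\begin{equation}\label{Ysum}
\sum_{I\in\TT^+}w_IY_I\le C\sqrt{S\Sigma}.
\end{equation}

We have $\sum_{I'}v_i^{I'}=b^2v_i^I$. Thus $v_i^{I'}=v_i^I/b+e_i^{I'}$ with $\sum_{I'}e_i^{I'}=0$. Put
\[
X_I=\frac1b\sum_{i,I'}(e_i^{I'})^2=\frac1b\sum_{i,I'}(v_i^{I'})^2-\sum_i(v_i^I)^2 .
\]
Replacing each $h$ in $d_i^I$ by its parabola shows that $X_I\le\delta_I+Y_I+b^{-1}\sum_{I'}Y_{I'}$. By \eqref{Ysum},
\begin{equation}\label{Xsum}
\sum_{I\in\TT}w_IX_I\le D+C\sqrt{S\Sigma}.
\end{equation}

Let $\Psi(v)=(|v|-1)_+^2$. It satisfies
\[
\Psi(v+e)\le\Psi(v)+\Psi'(v)e+e^2,\qquad b^2\Psi(v/b)=(|v|-b)_+^2\le\Psi(v)-|v|+2 .
\]
The linear terms cancel in the sum over children. Therefore
\[
w_I|v^I|\le w_I\sum_i\Psi(v_i^I)-\sum_{I'}w_{I'}\sum_i\Psi(v_i^{I'})+w_I(2N+X_I).
\]
Sum over $I\in\TT$. The terms with $\Psi$ telescope, and the only positive one left is that of $[0,t]$. It is at most $4NR^2t^{1/3}\le4NR^2S$. Hence $\sum_\TT w_I|v^I|\le CS+\sum_\TT w_IX_I$.

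Finally, $|e|\le1+e^2$ gives $\sum_{I'}w_{I'}(1+|v^{I'}|)\le Cw_I(1+|v^I|+X_I)$. With \eqref{Xsum} we obtain $\Sigma\le C(S+D+\sqrt{S\Sigma})$, which implies the claim.
\end{proof}

Large deficits are in turn unlikely under the polymer measure.

\begin{lemma}\label{deficit}
For $\ell_*\ge B$ there is $\eps_*=\eps_*(N,\ell_*)$, tending to $0$ as $\ell_*\to\infty$, with the following property. Fix the disorder, the endpoints and $L>0$. With $\QQ$-probability at least $1-e^{-L}$, every tree whose members have length at least $\ell_*$ satisfies $D\le L+\eps_*\Sigma$.
\end{lemma}

\begin{proof}
Given the endpoints of line $i$ in $I$, its $B-1$ intermediate positions have Lebesgue density $\rho=e^{-w_Id_i^I}$. The integral of $\phi=\exp(-\sum_{I'}|v_i^{I'}|)$ over these positions is at most $(4w_I^2/b^2)^{B-1}\le\ell_I^{B-1}$. So the conditional mean of $e^{w_I(d_i^I)_+}\phi$ is
\[
\int\max(\rho,1)\,\phi\le1+\ell_I^{B-1}\le\ell_I^B .
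\]
Given the positions at the endpoints of all blocks of one level, the pieces of the lines in these blocks are independent. Conditioning level by level, from the finest one, gives for each fixed tree
\[
\QQ\Bigl[\exp\sum_{I\in\TT}\Bigl(w_I\delta_I-\sum_{I'}|v^{I'}|-(N+1)B\ln\ell_I\Bigr)\Bigr]\le\prod_{I\in\TT}\ell_I^{-B}\le4^{-B|\TT|}.
\]
There are at most $2^{Bm}$ trees with $m$ members, so the right-hand sides sum to at most $1$. By Markov's inequality, with $\QQ$-probability at least $1-e^{-L}$ the exponent is at most $L$ for all trees. The lemma follows with $\eps_*=b\ell_*^{-1/3}+(N+1)B\sup_{\ell\ge\ell_*}\ell^{-1/3}\ln\ell$.
\end{proof}

\section{Contacts within one block}

Distant lines are rarely in contact. More precisely, \eqref{tail} and \eqref{parab} give the following.
\begin{itemize}
\item[(F)] Given $R_2,p'>0$ there is $R_3$ with this property. Let $\ell_I\ge B$, and let $z,z'$ be integers with $|z-z'|>R_3$. Outside an event of probability $p'$, determined by $Z$ on $I$, we have $\Delta>1$ in $I$ and in each of its children. This holds for all endpoints of the two lines lying within $R_2+1$ of $z$ and of $z'$ respectively, in the units of $I$.
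\end{itemize}
Indeed, the number of unit squares involved is bounded in terms of $R_2$ and $b$, while the parabolic part of $\Delta$ tends to infinity with $R_3$.

Fix an integer $k\ge2$ and $R_1,\theta>0$. A member $I$ of the contact tree is called
\begin{itemize}
\item a \emph{fork} if more than $b/2$ of its children belong to $\CC$;
\item \emph{steep} if some block of $\CC^+$ inside $I$, from $0$ to $k$ generations below $I$, has $|v|>R_1$;
\item \emph{costly} if some block of $\CC$ inside $I$, from $0$ to $k-1$ generations below $I$, has $\delta>\theta$;
\item \emph{full} if at least $B^{k-1}$ of its descendants of generation $k$ belong to $\CC$.
\end{itemize}

\begin{lemma}\label{fork}
Given $k$, $R_1$ and $p>0$, there are $\eta\in(0,1)$, $\theta>0$ and $\ell_\circ\ge B$ with the following property. For each block with $\ell_I\ge\ell_\circ$ and each $\zv$, there is an event $\mathsf B_I(\zv)$, determined by $Z$ on $I$ and of probability at most $p/2$. In any configuration where $I$ is a fork and $\mathsf B_I(\zv^I)$ does not occur, $I$ is steep, costly or full.
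\end{lemma}

\begin{proof}
We work in the units of $I$. The block becomes $[0,1]$ and the disorder is a copy of $h^\ell$, with $\ell=\ell_I$.

\emph{Definition of the event.} Suppose that $I$ is a fork which is neither steep, costly nor full. Let $\cS$ be the set of members of $\CC$ inside $I$, from generation $0$ to generation $k$. Let $\cS^*$ consist of $I$ and the children of the members of $\cS$ of generation less than $k$. Since $I$ is not steep, the positions of line $i$ at the endpoints of the blocks of $\cS^*$ lie within $R_2+1$ of $\lfloor x_i^I\rfloor$, where $R_2=(k+1)BR_1$. Since $b/2>4\binom N2$, some pair of lines is in contact in at least five children. For this pair:
\begin{itemize}
\item[(i)] $\Delta\le\eta$ in two non-adjacent children $I_1,I_2$, both contained in $[1/B,1-1/B]$;
\item[(ii)] both deficits are at most $\theta$ in every member of $\cS$ of generation less than $k$;
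\item[(iii)] every block of $\cS^*$ in which $\Delta\le\eta$ belongs to $\cS$;
\item[(iv)] $\cS$ has fewer than $B^{k-1}$ members of generation $k$.
\end{itemize}
Let $\mathsf B_I(\zv)$ be the event that, for some pair, there exist a tree $\cS$ rooted at $I$ and positions in the stated ranges which satisfy (i)--(iv). It suffices to bound the probability for one pair by $p'=p/N^2$.

If the two starting labels differ by more than $R_3$, this follows from (F) and (i), for any $\eta<1$. Otherwise, by translation invariance, we may assume that all positions lie in $[-R_4,R_4]$, with $R_4=R_2+R_3+1$. Let $\mathsf A(\ell,\eta,\theta)$ be the event that (i)--(iv) can be satisfied with positions in this interval.

\emph{Choice of $\eta$.} Almost surely, the geodesics of $\LL$ on $[0,1]$ with endpoints in $[-R_4,R_4]$ have only finitely many distinct restrictions to $[1/B,1-1/B]$. Otherwise, take a sequence with distinct restrictions and, by (L3), a uniformly convergent subsequence. By (L2), the second part of (L3) applies on $[1/(2B),1-1/(2B)]$. It makes the restrictions to $[1/B,1-1/B]$ eventually equal, a contradiction.

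Form $\Delta$ with $\LL$, for two such geodesics and a child contained in $[1/B,1-1/B]$. Only finitely many values arise. Let $\eta_0>0$ be the smallest positive one, or $\infty$ if there is none. Choose $\eta\in(0,1)$ with $\PP(\eta_0\le\eta)<p'$.

\emph{Choice of $\theta$ and $\ell_\circ$.} Take any sequences $\ell_n\to\infty$ and $\theta_n\to0$. By (P4) and Skorokhod's theorem, we may assume that $h^{\ell_n}\to\LL$ almost surely. We claim that, on $\{\eta_0>\eta\}$, only finitely many of the events $\mathsf A(\ell_n,\eta,\theta_n)$ occur. Then $\limsup_n\PP(\mathsf A(\ell_n,\eta,\theta_n))<p'$ for all such sequences, so suitable $\theta$ and $\ell_\circ$ exist.

Suppose that infinitely many occur. Along a subsequence, $\cS$, $I_1$ and $I_2$ are constant and all positions converge. By (ii) the limiting deficits are at most $0$, so by (L1) they vanish. Joining consecutive limiting positions by geodesics therefore produces two geodesics $\Gamma,\Gamma'$ on the whole of $[0,1]$.

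In $I_1$ and in $I_2$ they have $\Delta\le\eta<\eta_0$, hence $\Delta\le0$. By \eqref{meet} and the uniqueness in (L2), $\Gamma$ and $\Gamma'$ meet in $I_1$ and in $I_2$. By (L2) again, they coincide between the two meeting times. In particular they coincide on a child $I_3$ lying between $I_1$ and $I_2$.

Thus $\Delta\to0$ in every block of $\cS^*$ contained in $I_3$. By (iii), all these blocks belong to $\cS$. By induction on the generation, $\cS$ contains all $B^{k-1}$ blocks of generation $k$ inside $I_3$. This contradicts (iv).
\end{proof}

The potential enters the upper bound only through the next lemma. Let $\QQ_I$ be the law of $N$ independent polymers on $I$ with prescribed endpoints.

\begin{lemma}\label{micro}
Given $k$, $R_1$, $p>0$ and $\ell_*\ge B$, there is $c_1>0$ with the following property. For each block with $\ell_*\le\ell_I\le B^k\ell_*$ and each $\zv$, there is an event $\mathsf B'_I(\zv)$, determined by $Z$ on $I$ and of probability at most $p/2$. Outside this event, if the endpoints have label $\zv$, satisfy $|v^I|\le R_1$, and give $\Delta\le1$ for some pair, then
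\begin{equation}\label{penalty}
\QQ_I\bigl[e^{-g\VV_I}\bigr]\le e^{-c_1g}\qquad\text{for all }g\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
We again allow probability $p'=p/N^2$ for each pair. Pairs with distant starting labels are excluded by (F), with $R_2=R_1$. For any other pair, translate so that $I=[0,\ell]$ and the four endpoints lie in a fixed compact set. Choose $M$ with $\iint_{[-M,M]^2}V(z-z')\,dz\,dz'>0$. If $\rho_s,\rho_s'$ are the densities of the two polymers at time $s$, then
\[
\QQ_I[\VV_I]\ge\int_{\ell/3}^{2\ell/3}ds\iint_{[-M,M]^2}V(z-z')\rho_s(z)\rho_s'(z')\,dz\,dz' .
\]
The densities are positive and jointly continuous in $\ell$, $s$, $z$ and the endpoints. So the infimum of the right-hand side over the compact range of $\ell$ and of the endpoints is almost surely positive. It exceeds some constant $c_0>0$ with probability at least $1-p'$. Finally $\VV_I\le M':=N^2B^k\ell_*\sup V$, so that $e^{-g\VV_I}\le1-ge^{-M'}\VV_I$. Take $c_1=c_0e^{-M'}$.
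\end{proof}

\section{The renormalization inequality: proof of Proposition~\ref{prop}}

\emph{Choice of constants.} The constants $C_0,C_1$ depend only on $N,R,\eps$. We choose the others in the following order.
\begin{enumerate}
\item Take $k\ge4$ with $2/k<2/3-\alpha$, and put $\sigma=b^{-2k}/(8C_1)$.
\item Take $R_1$ and $p\in(0,1)$ with $2b^k/R_1\le\sigma$ and $C_0/\ln(1/p)\le\sigma$.
\item Take $\eta,\theta,\ell_\circ$ from Lemma~\ref{fork}.
\item Take $\ell_*\ge\ell_\circ$ so large that $C_1\eps_*\le1/2$ and $2b^k\eps_*/\theta\le\sigma$.
\item Take $c_1$ from Lemma~\ref{micro}.
\end{enumerate}
Below, $C$ may depend on all of these, but not on $j,\Lambda,g,t$. Let $J$ be the largest level with $tB^{-J}\ge\ell_*$. We assume $J\ge k$, and put $L=\Lambda t^{1/3}$.

Call a block $I$ of level at most $J$ \emph{bad} if $\mathsf B_I(\zv^I)$ or $\mathsf B'_I(\zv^I)$ occurs. Events which have not been defined are taken to be empty. Let $U_I(\zv)$ be $\ln(1/p)$ times the indicator of $\mathsf B_I(\zv)\cup\mathsf B'_I(\zv)$. Then $\EE e^{U_I(\zv)}\le2$. Let $E_t$ be the intersection of the event of Lemma~\ref{animal} for this $U$ with the event of Lemma~\ref{slope}. Then $\PP(E_t)\ge1-\eps$.

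Work on $E_t$, and discard the configurations excluded by Lemma~\ref{deficit}. They have $\QQ$-probability at most $e^{-L}$. The three lemmas hold for all trees at once, so they apply to $\CC_j$ for every $j\le J$. They give
\begin{equation}\label{three}
\Sigma_j\le2C_1(S_j+L),\qquad D(\CC_j)\le L+\eps_*\Sigma_j,\qquad\sum_{I\in\CC_j\ \text{bad}}w_I\le\sigma\Sigma_j .
\end{equation}

\emph{One step.} Let $j+k\le J$, and let $F$ be the total weight of the forks of level less than $j$. The children of $I$ which belong to $\CC$ weigh at most $w_I/2$ in total if $I$ is not a fork, and at most $b^2w_I$ if it is. Hence $S_j\le t^{1/3}+S_j/2+b^2F$, that is,
\begin{equation}\label{SF}
S_j\le2t^{1/3}+2b^2F .
\end{equation}
By Lemma~\ref{fork}, each of these forks is bad, steep, costly or full. We bound the four contributions to $F$. Note that a block of weight $w$ and its first $k$ ancestors weigh at most $2b^kw$ in total.
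\begin{itemize}
\item The bad forks weigh at most $\sigma\Sigma_{j+k}$.
\item The steep forks weigh at most $2b^k\Sigma_{j+k}/R_1\le\sigma\Sigma_{j+k}$.
\item The costly forks weigh at most $2b^kD(\CC_{j+k})/\theta\le CL+\sigma\Sigma_{j+k}$.
\item The members of $\CC$ lying $k$ generations below a full fork $I$ weigh at least $B^{k-1}b^{-k}w_I=b^{2k-3}w_I$. These sets are disjoint for different $I$. So the full forks weigh at most $b^{3-2k}S_{j+k}$.
\end{itemize}
By \eqref{three}, $3\sigma\Sigma_{j+k}\le b^{-2k}(S_{j+k}+L)$. Thus $F\le CL+2b^{3-2k}S_{j+k}$. Since $b\ge4$, \eqref{SF} gives the inequality \eqref{RG} of the main text:
\begin{equation}\label{RG2}
S_j\le CL+b^{6-2k}S_{j+k},\qquad j+k\le J .
\end{equation}

\emph{The microscopic scale.} For $J-k<m\le J$, let $\nu_m$ be the number of blocks of level $m$ in which the endpoints of the lines satisfy \eqref{penalty}. Given the positions at the endpoints of the blocks of level $m$, the conditional mean of $e^{-g\VV}$ is at most $e^{-c_1g\nu_m}$. Therefore
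\[
\QQ\bigl[e^{-g\VV};\ \nu_m>L/(c_1g)\bigr]\le e^{-L}.
\]
Discard these $k$ sets of configurations as well.

By \eqref{RG2}, $S_{J-k}\le CL+S_J/4$. The members of $\CC_J$ which are bad or have $|v^I|>R_1$ weigh at most $2\sigma\Sigma_J\le(S_J+L)/4$. Every other member in the last $k$ levels satisfies \eqref{penalty}, by Lemma~\ref{micro}, and has weight at most $b^k\ell_*^{1/3}$. Hence
\begin{equation}\label{bottom}
S_J\le CL+C\sum_{J-k<m\le J}\nu_m\le CL/g\le CLt^{\alpha}.
\end{equation}

\emph{Iteration.} Fix $j$, and apply \eqref{RG2} $r=\lfloor(J-j)/k\rfloor$ times. Since $b^{6-2k}\le1/2$, and since $b^J$ is comparable to $t^{1/3}$, \eqref{bottom} gives
\[
S_j\le2CL+b^{(6-2k)r}S_J\le2CL+C_j\,t^{2/k-2/3+\alpha}L .
\]
Only $C_j$ depends on $j$, and the power of $t$ is negative. So $S_j\le(2C+1)L$ for $t\ge t_0(j)$. By \eqref{three}, $\Sigma_j\le KL$ with $K$ independent of $j$. The discarded configurations contribute at most $(k+1)e^{-L}$ to $\QQ[e^{-g\VV}]$. Taking $K\ge k+1$ proves \eqref{sparse}. \qed

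\section{Upper bound on the free energy}

We first bound the cost of separating lines in the landscape. Write $\xv^\uparrow$ for the increasing rearrangement of $\xv$.

\begin{lemma}\label{separate}
There is $C=C(N)$ such that, almost surely, the following holds for each $R'$ and all sufficiently large $m$. For every dyadic $[s,u]\subset[0,1]$ of length $2^{-m}$ and all $\xv,\yv\in[-R',R']^N$,
\[
\sum_i\LL(s,x_i;u,y_i)\le\LL_N(s,\xv^\uparrow;u,\yv^\uparrow)+C\,m\,2^{-m/3}.
\]
\end{lemma}

\begin{proof}
By \eqref{unif} for $\LL$ and the rearrangement inequality, the left-hand side is at most $-2^m\|\yv^\uparrow-\xv^\uparrow\|_2^2+NAm2^{-m/3}$. It remains to bound $\LL_N$ from below, and we may assume that $\xv,\yv$ are ordered.

Put $a_n=A'\sqrt n\,2^{-2n/3}$. For $n>m$, at the times $s+2^{-n}$ and $u-2^{-n}$, place the $i$-th point at distance $ia_n$ to the right of the chord from $x_i$ to $y_i$. The times with indices $n$ and $n+1$ bound two dyadic intervals of length $2^{-n-1}$. On each of them, \eqref{unif} and \eqref{parab} give for every pair
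\[
\Delta\ge2^{n+2}a_na_{n+1}-4A(n+1)2^{-(n+1)/3}>0,
\]
if $A'$ is a large constant. Here $\Delta$ is formed with $\LL$, without rescaling. By \eqref{meet} the geodesics on this interval are disjoint, so $\LL_N$ equals the sum of the $N$ values of $\LL$.

Add these values over the intervals between $s+2^{-n'}$ and $u-2^{-n'}$, using (L4) and \eqref{unif}. In the sum of the parabolas, the cross terms between chord and shift telescope to zero. So $\LL_N$ between these two times is at least
\[
-2^m\|\yv-\xv\|_2^2-C\sum_{n>m}\bigl(2^na_n^2+n2^{-n/3}\bigr)\ge-2^m\|\yv-\xv\|_2^2-Cm2^{-m/3}.
\]
Let $n'\to\infty$ and use the continuity of $\LL_N$.
\end{proof}

From now on we fix a sequence $t\to\infty$ and a coupling in which $h^t\to\LL$ almost surely. All objects defined at time $t$ are functions of $h^t$, so they are defined in this coupling. The next lemma assumes nothing about the decay of $V$.

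\begin{lemma}\label{upper}
Under the assumptions of Proposition~\ref{prop}, with $g\in[t^{-\alpha},1]$, the following holds almost surely. Along any subsequence on which $E_t$ occurs and the ordered endpoints $\xv^t,\yv^t\in[-R,R]^N$ converge to $\xv,\yv$,
\[
\limsup\zeta_N^t(\xv^t,\yv^t)\le\LL_N(0,\xv;1,\yv).
\]
\end{lemma}

\begin{proof}
Choose $\Lambda\ge1$ with $\sum_i\LL(0,x_i;1,y_i)-\Lambda\le\LL_N(0,\xv;1,\yv)$. For any fixed $j$, Proposition~\ref{prop} shows that the configurations with $\Sigma_j>K\Lambda t^{1/3}$ contribute no more than the claimed bound. We treat the others.

Put $R'=R+K\Lambda$. Rescaled blocks are dyadic intervals, so we can choose $j_0\ge1$ such that Lemma~\ref{separate} applies to all levels from $j_0$ on. Given $\eps'>0$, choose $j$ with $\sum_{m=j_0}^j1/m\ge K\Lambda/\eps'$. If $\Sigma_j\le K\Lambda t^{1/3}$, then $\sum_{m\le j}n_mb^{-m}\le K\Lambda$. So there is $m\in[j_0,j]$ with
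\begin{equation}\label{goodlevel}
m\,n_mb^{-m}\le\eps'.
\end{equation}
There are finitely many possibilities for $m$ and for the rescaled tree $\CC_m$. It suffices to treat one of them.

Let $\mathcal P$ be the partition of $[0,t]$ formed by the $n_m$ members of $\CC$ of level $m$ and by the blocks of $\CC_{m-1}^+\setminus\CC$. In each block of the second kind, every pair has $\Delta>\eta$. The displacement of a line over a block $I$, divided by $2t^{2/3}$, is at most $|v^I|w_I^2t^{-2/3}\le|v^I|w_It^{-1/3}$. Hence all rescaled positions at the points of $\mathcal P$ lie in $[-R',R']$.

Bound $e^{-g\VV}$ by $1$ and integrate over these positions. The volume of integration is polynomial in $t$, and $h^t\to\LL$ uniformly on the relevant compact set. So the limsup of $t^{-1/3}$ times the logarithm of this contribution is at most the supremum of
\begin{equation}\label{skeleton}
\sum_{[s,u]\in\mathcal P/t}\ \sum_i\LL\bigl(s,z_i(s);u,z_i(u)\bigr).
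\end{equation}
The supremum is over positions in $[-R',R']$ which start at $\xv$, end at $\yv$, and give $\Delta\ge\eta$ for all pairs in all blocks of the second kind.

In a block of the second kind the geodesics are disjoint, by \eqref{meet}. The inner sum in \eqref{skeleton} then equals $\LL_N$ between the rearranged positions. In a block of the first kind, it exceeds this value by at most $Cmb^{-m}$, by Lemma~\ref{separate}. By (L4) and \eqref{goodlevel}, the sum \eqref{skeleton} is at most $\LL_N(0,\xv;1,\yv)+C\eps'$, with $C=C(N)$. Let $\eps'\to0$.
\end{proof}

\section{Lower bound on the free energy and proof of Theorem~\ref{thm1}}

\begin{lemma}\label{lower}
Let $V\ge0$ be bounded with $|x|V(x)\to0$, and let $0\le g\le1$. The following holds almost surely. Along any subsequence on which $G_t(m_0)$ occurs and the ordered endpoints $\xv^t,\yv^t\in[-R,R]^N$ converge to $\xv,\yv$,
\[
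\liminf\zeta_N^t(\xv^t,\yv^t)\ge\LL_N(0,\xv;1,\yv).
\]
\end{lemma}

\begin{proof}
We use rescaled times and positions. Put $\ev=(1,2,\dots,N)$, $r_n=2^{-3n/5}$ and $n_t=\lfloor\log_2t\rfloor$. Fix a large $m\ge m_0$. Choose disjoint paths $\Gamma_1,\dots,\Gamma_N$ whose total length is within $1/m$ of
\[
\LL^{(m)}:=\LL_N(2^{-m},\xv+r_m\ev;1-2^{-m},\yv+r_m\ev).
\]
Their endpoints are distinct, so their mutual distances are at least $4a$ for some $a>0$. Choose $m'>m$ with $2^{-5m'/8}\le a$ and $2^{m'}\ge1+\max_i\sup|\Gamma_i|$.

We prescribe targets for the lines. For $m\le n\le n_t$, they are $\xv^t+r_n\ev$ at time $2^{-n}$ and $\yv^t+r_n\ev$ at time $1-2^{-n}$. At the multiples of $2^{-m'}$ strictly between $2^{-m}$ and $1-2^{-m}$, they are the positions of the $\Gamma_i$. These times cut $[0,1]$ into $O(\ln t)$ dyadic intervals, and $G_t(m_0)$ applies to all of them when $t$ is large.

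Keep only the configurations in which each line passes within unscaled distance $1/2$ of each of its targets and stays in its tube on each interval. Each window has length $1$, and each tube condition has conditional probability at least $1/2$. Therefore
\begin{equation}\label{restrict}
\zeta_N^t\ge\inf\sum h^t-t^{-1/3}\sup\VV-O(t^{-1/3}\ln t).
\end{equation}
Here the sum runs over intervals and lines, and the infimum and supremum run over the configurations kept. There are three kinds of interval.

\emph{The first and the last interval.} Their unscaled length is less than $2$, so they contribute $O(1)$ to $\VV$. The displacements are at most $Cr_{n_t}$, so \eqref{unif} gives $h^t\ge-C2^{-n_t/5}$.

\emph{The intervals $[2^{-n},2^{-n+1}]$, $m<n\le n_t$, and their mirror images.} Again $h^t\ge-C2^{-n/5}$. If $m$ is large, the distance between any two lines is at least
\[
r_n-t^{-2/3}-2\cdot2^{-5n/8}\ge r_n/2 .
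\]
Since $V(x)\le C/|x|$, the contribution to $\VV$ is at most $C2^{-n}t/(t^{2/3}r_n)=Ct^{1/3}2^{-2n/5}$.

\emph{The middle intervals.} Their number does not depend on $t$. The sum of $h^t$ over them converges, uniformly over the windows, to a sum of values of $\LL$ which is at least $\sum_i\|\Gamma_i\|$. For large $t$ the lines stay at distance at least $a$ from each other. The contribution to $\VV$ is at most $N^2t\sup_{|x|\ge2at^{2/3}}V(x)=o(t^{1/3})$.

Inserting these bounds in \eqref{restrict} gives $\liminf\zeta_N^t\ge\LL^{(m)}-1/m-C2^{-m/5}$. Let $m\to\infty$ and use the continuity of $\LL_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The function $\zeta_N^t$ is continuous in the endpoints. Indeed $V$ is bounded, and by Scheff\'e's lemma the law of a polymer on a compact subinterval of $(0,t)$ depends continuously on the endpoints in total variation.

Let $W_t$ be the supremum of $|\zeta_N^t(\xv,\yv)-\LL_N(0,\xv;1,\yv)|$ over ordered endpoints in $[-R,R]^N$. By Lemmas~\ref{upper} and~\ref{lower}, compactness, and the continuity of $\LL_N$, the product of $W_t$ with the indicator of $E_t\cap G_t(m_0)$ tends to $0$ almost surely. By \eqref{Gprob}, the complement of this event has probability at most $\eps+C2^{-m_0}$, which is arbitrarily small. So $W_t\to0$ in probability. This holds for every $N$ and $R$ in the same coupling, and the sequence of times was arbitrary.
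\end{proof}

We now justify the statement on hard cores made in the main text. Let $V$ take values in $[0,\infty]$, with $\int V>0$ and $|x|V(x)\to0$, and replace $\VV$ by $\VV_{[2,t-2]}$. This energy is at least the energy of the potential $\min(V,1)$ on $[0,t]$, minus $2N^2$. So Lemma~\ref{upper} gives the upper bound. In the proof of Lemma~\ref{lower}, the unscaled distance between the lines during $[2,t-2]$ is at least $t^{2/3}r_{n_t}\ge t^{1/15}$ for large $t$. Only the tail of $V$ is used there, so the lower bound holds as well.

\section{Weaker couplings and longer ranges: proof of Theorem~\ref{thm2}}

For (a), note that $0\le g\VV\le N^2gt\sup V=o(t^{1/3})$. Thus $\zeta_N^t=Nh^t(0,0;1,0)+o(1)$, and (P4) concludes.

For (b), we use the same coupling as above and write $\ZZ_N(g)$ to display the dependence on $g$. Put $\gamma_1=\LL(0,0;1,0)$ and $\gamma=\LL_N(0,\mathbf0;1,\mathbf0)=\gamma_1+\dots+\gamma_N$. Fix $\eps>0$, and choose a constant $\Lambda$ with $\PP(N\gamma_1-\Lambda>\gamma-1)\le\eps$.

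Call a time $s\in[1/3,2/3]$ good if
\[
h^t(0,0;s,z)+h^t(s,z;1,0)-h^t(0,0;1,0)\le C_2-z^2\qquad\text{for all }z\in\R .
\]
The parabolic part of the left-hand side is at most $-4z^2$. By \eqref{tail} and a union bound over unit intervals in $z$, we can choose $C_2=C_2(\eps)$ so that each $s$ is good with probability at least $1-\eps$, for all $t\ge3$. By Markov's inequality, with probability at least $1-2\eps$ the good times have measure at least $1/6$. We work on this event.

Let $M^2=C_2+\Lambda+1$. At a good time and for large $t$, the $\QQ$-probability that some line lies outside $[-2Mt^{2/3},2Mt^{2/3}]$ is at most $e^{-\Lambda t^{1/3}}$. Apply Markov's inequality to the measure of the set of good times at which this happens. Outside a set of $\QQ$-probability $4e^{-\Lambda t^{1/3}}$, all the lines lie in this window during a total time of at least $t/12$. The lower bound on $V$ then gives $\VV\ge2ct^{1/3}$, for a constant $c\in(0,1)$ depending on $\kappa$ and $M$. Hence
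\[
\ZZ_N(1)\le e^{-ct^{1/3}}\ZZ_N(1/2)+4e^{-\Lambda t^{1/3}}\ZZ_N(0).
\]

Lemma~\ref{upper} applies to $\ZZ_N(1/2)$, with $\alpha=1/2$. It shows that $(t^{-1/3}\ln\ZZ_N(1/2)-\gamma)_+\to0$ in probability. Also $t^{-1/3}\ln\ZZ_N(0)\to N\gamma_1$. Therefore
\[
\limsup_t\PP(\zeta_N^t>\gamma-c/2)\le3\eps .
\]
Any joint subsequential limit $(\zeta,\gamma)$ thus satisfies $\PP(\zeta\ge\gamma)\le3\eps$. Since $\eps$ is arbitrary, $\zeta<\gamma$ almost surely. \qed

\end{document}
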